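\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\HH}{\mathtt{H}}
\newcommand{\TT}{\mathtt{T}}
\newcommand{\SN}[1]{[\![#1]\!]}
\newcommand{\SP}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\AT}{\mathtt{AT}}
\newcommand{\ET}{\mathtt{ET}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Th}{\mathrm{Th}}

\title{Temporal necessities with moving starting points,\\ and the decidability of their logics in branching time}
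\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ju and Zhou distinguish historical necessities, which range over the timelines through the present moment, from temporal necessities, which range over the timelines through a starting point in the past. Their logic keeps this point fixed, and they ask how it is determined. We let it move. We use their discrete models, with arbitrary sets of accepted and expected timelines, and add Until and Since. A \emph{policy} is a function $g:\N\to\N$ with $g(i)\le i$ and $g(i)\to\infty$; at instant $i$, it puts the starting point at instant $g(i)$.

We prove three results. First, the logic of any finitely many policies is decidable if the monadic second-order theory of $(\N,<)$ with these functions is decidable. Second, for one nondecreasing policy, four properties are equivalent: recursive axiomatizability of the logic, its decidability, decidability of finite-state model checking, and decidability of the monadic theory. They hold exactly when the policy meets an explicit thinness condition and an associated infinite word has a decidable monadic theory. Third, if the starting point is instead the last moment at which a given atomic proposition held, the logic is not recursively axiomatizable.

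\medskip
\noindent\textbf{Keywords:} historical/temporal necessities, starting points, branching time, axiomatizability, monadic second-order logic, treewidth
\end{abstract}

\section{Introduction}

\subsubsection*{The question}

A claim about what must or should be the case holds some of the past fixed and lets the rest vary. Ju and Zhou \cite{JZ} isolate two ways of doing so. A \emph{historical} necessity holds everything up to the present fixed. A \emph{temporal} necessity holds the past fixed only up to a starting point, and looks at the present instant on the timelines through that point. Each has a strong version, over the timelines that an agent accepts, and a weak version, over those that she expects. Ju and Zhou completely axiomatize the four necessities together with next-moment and last-moment operators.

In their semantics, one starting point serves for all instants. They leave open how contexts determine it, and whether historical necessity is a special temporal necessity \cite[Section 3]{JZ}. If the point may move as time passes, their two notions become the ends of a range of necessities. This raises a logical question: \emph{which ways of moving the starting point still admit a complete axiomatic system, or a decision procedure?}

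\subsubsection*{Our work}

We add Until and Since, and describe the movement by a \emph{policy}: a function $g$ on instants with $g(i)\le i$ and $g(i)\to\infty$. We call a nondecreasing policy \emph{persistent}. We write MSO for monadic second-order logic.

The \emph{transfer theorem} says that the logic of policies $g_1,\dots,g_m$ is decidable whenever the MSO theory of $(\N,<,g_1,\dots,g_m)$ is. It does not need persistence.

The \emph{dichotomy theorem} answers the question for every persistent policy $g$. Call $g$ \emph{thin} if, for some $n$, no interval $[g(i),i]$ contains more than $n$ values of the iterate $g^n$. If $g$ is thin, its logic is many-one equivalent to the MSO theory of $(\N,<,g)$. Otherwise, neither of them is recursively enumerable.

For example, ``as of the last instant that was a square'' has a decidable logic. So has a certain policy under which unboundedly many past moments are waiting to serve as starting points. But if the starting point advances through every instant in turn, the logic is axiomatizable only when its distance from the present is bounded.

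Our last theorem shows that axiomatizability is lost when the starting point is the last moment, on the present timeline, at which a given atomic proposition held.

\subsubsection*{Our approach}

The models are trees with a set of timelines and with links between simultaneous moments. They need not have bounded treewidth. We therefore decompose the \emph{time axis}, enriched by the policies. Each small set of instants receives a finite picture of the model. The main lemma glues these pictures into a tree, although the decomposition need not follow the order of time.

For the converse, we show that a timeline can use its side branches to read what was true at its current starting point. If the policy is not thin, this is enough to simulate Turing machines. If it is thin, this is enough to express all of MSO.

\subsubsection*{The structure of this paper}

Section \ref{sec:informal} discusses starting points informally. Section \ref{sec:logic} defines the logics, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:results} states the theorems and applies them. Section \ref{sec:end} lists what remains open. The three theorems are proved in Appendices \ref{app:transfer}, \ref{app:dichotomy} and \ref{app:trigger}.

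\part{}
\textit{This part describes three ways in which a starting point can move.}

\section{Moving starting points}\label{sec:informal}

Consider the following sentences, each of which might be used on many occasions.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Given where we stood when this season opened, we \textbf{could} be leading the league now.}
\item A probe is receding from the Earth, so its reports take longer and longer to arrive.

\emph{Given its state when it sent the latest report we have, the probe \textbf{should} be out of fuel now.}
\item \emph{Given its condition at its last breakdown, the engine \textbf{must} be worn out now.}
\end{enumerate}

Each sentence concerns the present instant, on the timelines through an earlier moment. In (1), a calendar chooses that moment. The starting point rests for a while and then jumps to the present. In (2), it advances steadily, but more slowly than the present does. In both cases its instant is a function of the present instant. In (3), it is set by an event, which occurs at different instants on different timelines. We call such an event a \emph{trigger}.

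We will see that the logic of all calendars is decidable, while the mechanisms of (2) and (3) have no complete recursive axiomatization.

\part{}
\textit{This part defines the logics and places them among earlier theories.}

\section{Logics of moving starting points in branching time}\label{sec:logic}

\subsection{Policies}

Natural numbers are called \emph{instants}, and all intervals are intervals of $\N$.

\begin{definition}[Policies]
A \textbf{policy} is a function $g:\N\to\N$ that takes each value finitely often and satisfies $g(i)\le i$ for all $i$. It is \textbf{persistent} if it is nondecreasing. We write $\HH$ for the identity function and $\TT$ for the constant function $0$.
\end{definition}

The function $\TT$ is not a policy, but it is always available in the language.

\subsection{Language}

\begin{definition}[The language $\Phi_m$]
Let $p$ range over a countably infinite set of atoms, and $h$ over the symbols $\HH,\TT,g_1,\dots,g_m$. The language $\Phi_m$ is given by
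\[
\phi::=\bot\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\X\phi\mid\Y\phi\mid(\phi\Un\phi)\mid(\phi\Si\phi)\mid\SN{h}\phi\mid[h]\phi .
\]
\end{definition}

The operators $\SN h$ and $[h]$ are the strong and the weak necessity relative to $h$. We put $\SP h\phi:=\neg\SN h\neg\phi$, $\F\phi:=\top\Un\phi$ and $\G\phi:=\neg\F\neg\phi$.

\subsection{Models and contexts}

We use the models and simplified contexts of \cite{JZ}. It is shown there that these contexts capture exactly what systems of ontic rules contribute to truth conditions.

\begin{definition}[Models and contexts]
A \textbf{model} is a rooted tree in which every node has finite depth and at least one child, with a valuation of the atoms on its nodes. Nodes are called \emph{moments}. A \textbf{timeline} is an infinite branch $\pi=\pi[0],\pi[1],\dots$ from the root. A \textbf{context} is a pair $(\AT,\ET)$ of sets of timelines with $\ET\subseteq\AT$. Their members are called \emph{accepted} and \emph{expected}, respectively.
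\end{definition}

We write $\pi\sim_a\pi'$ for $\pi[a]=\pi'[a]$. This implies $\pi\sim_b\pi'$ for all $b\le a$.

\subsection{Semantics}

\begin{definition}[Semantics for $\Phi_m$]
Fix a tuple $\bar g=(g_1,\dots,g_m)$ of policies, a model and a context. Formulas are evaluated at pairs $(\pi,i)$ with $\pi\in\AT$. Atoms are evaluated at $\pi[i]$, and the Boolean clauses are the usual ones. Further:
\begin{center}
\begin{tabular}{lll}
$\pi,i\Vdash\X\phi$ & $\Leftrightarrow$ & $\pi,i+1\Vdash\phi$\\
$\pi,i\Vdash\Y\phi$ & $\Leftrightarrow$ & $i=0$ or $\pi,i-1\Vdash\phi$\\
$\pi,i\Vdash\phi\Un\psi$ & $\Leftrightarrow$ & for some $j\ge i$: $\pi,j\Vdash\psi$, and $\pi,l\Vdash\phi$ for all $l\in[i,j)$\\
$\pi,i\Vdash\phi\Si\psi$ & $\Leftrightarrow$ & for some $j\le i$: $\pi,j\Vdash\psi$, and $\pi,l\Vdash\phi$ for all $l\in(j,i]$\\
$\pi,i\Vdash\SN h\phi$ & $\Leftrightarrow$ & $\pi',i\Vdash\phi$ for all $\pi'\in\AT$ with $\pi'\sim_{h(i)}\pi$\\
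$\pi,i\Vdash[h]\phi$ & $\Leftrightarrow$ & $\pi',i\Vdash\phi$ for all $\pi'\in\ET$ with $\pi'\sim_{h(i)}\pi$
\end{tabular}
\end{center}
\end{definition}

For $h=\HH$ and $h=\TT$, these are the four necessities of \cite{JZ}. A policy changes only the domain of quantification. The context stays fixed, and the past operators still reach back to the root. At a given instant $i$, the formula $\SN g\phi$ is equivalent to $\Y^c\SN\HH\X^c\phi$ with $c=i-g(i)$. The interest lies in policies for which $c$ is unbounded.

Persistence expresses that whatever has become necessary stays necessary.

\begin{fact}
The schema $\SN g\phi\to\X\SN g\Y\phi$ is valid under a policy $g$ if and only if $g$ is persistent.
\end{fact}

\begin{proof}
If $g(i)\le g(i+1)$, then $\sim_{g(i+1)}$ is included in $\sim_{g(i)}$, so the schema holds at $i$. If $g(i+1)<g(i)$, accept just two timelines whose last common moment is at $g(i+1)$. Making $p$ true at instant $i$ on only one of them refutes the schema.
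\end{proof}

\subsection{Decision problems}

Let $\CC$ be a class of $m$-tuples of policies. $\Log(\CC)$ is the set of formulas that are true at all pairs $(\pi,i)$, in all models and contexts, under every $\bar g\in\CC$. $\Th(\CC)$ is the set of MSO sentences true in $(\N,<,\bar g)$ for every $\bar g\in\CC$. For a single policy we write $\Log(g)$ and $\Th(g)$. We call a logic \textbf{axiomatizable} if it is recursively enumerable. A sound and complete system with finite, effectively checkable proofs implies this.

The \textbf{model checking problem} for $g$ has the following input: a finite serial graph with a valuation, two B\"uchi automata on its paths, and a formula $\phi$. A path is accepted if the first automaton accepts it, and expected if both do. The question is whether $\phi$ holds at instant $0$ of some accepted timeline, in the unravelling of the graph from some vertex.

\section{Comparison to some related work}\label{sec:related}

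Historical necessity is surveyed by Thomason \cite{Tho84}. An operator for all timelines at the same instant was studied by Di Maio and Zanardo \cite{DZ} and axiomatized by von Kutschera \cite{Kut}. These correspond to the ends $\HH$ and $\TT$ of our range. The idea that a modal can take its domain from an earlier time is familiar in linguistics \cite{Con}. Chatterjee and Doyen \cite{CD} study model checking for operators that compare moments of equal depth in a subtree, which is related to our triggers.

For persistent $g$, the operator $\SN g$ can be read as the knowledge of a synchronous agent with perfect recall, who learns the state of the world with a delay. In the satisfiability problems of Halpern and Vardi \cite{HV}, a model is free to choose what such an agent learns and when. Here the delay is prescribed, and it may be unbounded.

B\"uchi \cite{Buc} proved that MSO on infinite words translates effectively into automata, and hence that the MSO theory of $(\N,<)$ is decidable. Its expansions by predicates and functions were studied by Elgot and Rabin \cite{ER}, Thomas \cite{Tho75} and Semenov \cite{Sem}. The undecidability of $\Th(g)$ for functions such as $\lfloor i/2\rfloor$ is classical. We claim no priority for the purely monadic consequences of our analysis. Our contribution is the link, in both directions, between these theories and the modal logics.

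Several tools are borrowed. Types and runs are standard; see \cite{HWZ}. Our gluing of finite structures extends the amalgamation of two structures along a bisimulation, known from interpolation proofs \cite{Mar}. Madhusudan and Parlato \cite{MP} use the treewidth of a line with additional edges to explain decidability for automata with storage. We also apply theorems of Seese \cite{See} and of Boja\'nczyk and Pilipczuk \cite{BP}, which are stated in Appendix \ref{app:transfer}.

\part{}
\textit{This part states the three theorems and applies them.}

\section{Decidability and axiomatizability}\label{sec:results}

\subsection{The transfer theorem}

\begin{definition}[Width]
The graph $\GG_{\bar g}$ has vertex set $\N$, and edges $\{i,i+1\}$ and $\{i,g_l(i)\}$ for all $i$ and $l$, loops being omitted. We say $\bar g$ has \textbf{width} at most $k$ if every finite subgraph of $\GG_{\bar g}$ has treewidth at most $k$.
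\end{definition}

\begin{theorem}[Transfer]\label{thm:transfer}~
\begin{enumerate}[label=(\arabic*)]
\item Fix $m$ and $k$. From $\phi\in\Phi_m$ one can compute an MSO sentence $\phi^*$ such that, for every $m$-tuple $\bar g$ of policies of width at most $k$, $\phi$ is satisfiable under $\bar g$ if and only if $(\N,<,\bar g)\models\phi^*$.
\item For every class $\CC$ of $m$-tuples of policies, if $\Th(\CC)$ is decidable, then so is $\Log(\CC)$.
\end{enumerate}
\end{theorem}

\subsection{The dichotomy theorem}

Here $m=1$, and $g^n$ is the $n$-th iterate of $g$.

\begin{definition}[Thin policies]
Let $n\ge1$. A persistent policy $g$ is \textbf{$n$-thin} if
\[
\bigl|\,g^n(\N)\cap[g(i),i]\,\bigr|\le n\quad\text{for all } i.
\]
A persistent policy is \textbf{thin} if it is $n$-thin for some $n$. A class of persistent policies is thin if one $n$ works for all its members.
\end{definition}

An $n$-thin policy can be recorded by an infinite word over a finite alphabet. We call this word its \emph{code}; see Definition \ref{def:code}.

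\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\CC$ be a class of persistent policies.
\begin{enumerate}[label=(\arabic*)]
\item If $\CC$ is thin, then $\Log(\CC)$ and $\Th(\CC)$ are many-one equivalent.
\item If $\CC$ is not thin, then neither of them is recursively enumerable.
\end{enumerate}
For a single persistent policy $g$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\Log(g)$ is axiomatizable;
\item $\Log(g)$ is decidable;
\item the model checking problem for $g$ is decidable;
\item $\Th(g)$ is decidable;
\item $g$ is thin, and its code has a decidable MSO theory.
\end{enumerate}
\end{theorem}

The lower bounds use no necessities other than $\SN\HH$ and $\SN g$.

\subsection{Triggers}

Fix an atom $q$, and extend $\Phi_0$ by an operator $\SN q$. Given $(\pi,i)$, let $a\le i$ be the last instant such that $q$ holds at $\pi[a]$, or $0$ if there is none. Then $\pi,i\Vdash\SN q\phi$ if and only if $\pi',i\Vdash\phi$ for all $\pi'\in\AT$ with $\pi'\sim_a\pi$.

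\begin{theorem}[Triggers]\label{thm:trigger}
The valid formulas of $\Phi_0$ extended by $\SN q$ are not recursively enumerable.
\end{theorem}

\subsection{Analysis of some examples}

\begin{corollary}[Starting points that skip no instant]
Let $g$ be a surjective persistent policy. Then $\Log(g)$ is axiomatizable if and only if $i-g(i)$ is bounded. In that case it is decidable.
\end{corollary}

\begin{proof}
As $g^n(\N)=\N$, the policy is thin exactly when $i-g(i)$ is bounded. Surjectivity gives $g(i+1)\le g(i)+1$, so $i-g(i)$ is nondecreasing. If it is bounded, it is eventually constant, and $g$ is definable in $(\N,<)$. Apply Theorem \ref{thm:dichotomy} and B\"uchi's theorem.
\end{proof}

Thus the receding probe has no axiomatizable logic, however slowly the delay tends to infinity.

\begin{example}[Calendars]
For an infinite set $P$ containing $0$, let $g_P(i)=\max(P\cap[0,i])$. This \emph{calendar} is $1$-thin, and it is interdefinable with $P$. Hence $\Log(g_P)$ is many-one equivalent to the MSO theory of $(\N,<,P)$. By \cite{ER}, it is decidable when $P\setminus\{0\}$ consists of the positive squares, the factorials, or the powers of two.

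By Theorem \ref{thm:transfer} and B\"uchi's theorem, the logic of all $m$-tuples of calendars is decidable. By Theorem \ref{thm:transfer} and \cite{BKN}, so is the joint logic of the two calendars given by the powers of two and the powers of three.
\end{example}

\begin{example}[Unboundedly many pending starting points]
Let $g(0)=0$, $g(1)=1$, and
\[
g(i)=\max(2^{k+1},\,i-2^k)\qquad\text{for }2^{k+1}\le i<2^{k+2}.
\]
In the second half of each period, the starting point runs through the first half. So at instant $3\cdot2^k$, there are $2^k$ past moments still to be used.

Nevertheless, $g$ is $2$-thin, because $g^2(\N)$ consists of $0$ and the powers of two. Its code has the form $aa\prod_{k\ge0}a(bc)^{2^k-1}b$. This word has $a$ at $0$ and at the powers of two, and its other letters are determined by parity. By \cite{ER} its MSO theory is decidable, so $\Log(g)$ is decidable.
\end{example}

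\section{Concluding remarks}\label{sec:end}

For one persistent policy, the existence of a complete recursive axiomatization depends only on the monadic theory of the time axis with that policy. For several policies, or for policies that may move backwards, we have shown only that decidability of the monadic theory is sufficient. Whether it is necessary there remains open.

Our positive results give decision procedures. They give neither explicit Hilbert systems nor tight complexity bounds. They also rely on contexts being arbitrary sets of timelines, as in \cite{JZ}. We have not treated validity over contexts that accept every timeline.

\appendix

\section{The transfer theorem}\label{app:transfer}

The proof has three steps. We first define a decomposition of $\GG_{\bar g}$ in MSO. We then show that a formula is satisfiable exactly when the decomposition carries a \emph{certificate} made of finite structures of bounded size. Finally, we express this in MSO.

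\subsection{Definable decompositions}

\begin{definition}[Decompositions]
A \textbf{decomposition} of size $k$ for $\bar g$ is a rooted tree with a set $B_t$ of at most $k$ instants, called a \emph{bag}, at each node $t$, such that:
\begin{itemize}
\item $0$ belongs to every bag, and every edge of $\GG_{\bar g}$ is included in some bag;
\item for each $i>0$, the nodes whose bags contain $i$ form a finite, nonempty, connected set.
\end{itemize}
\end{definition}

Note that for all $j$ and $h$, including $h=\HH$ and $h=\TT$, some bag contains both $j$ and $h(j)$.

An \emph{MSO transduction} guesses finitely many subsets of its input, makes a fixed number of copies of the input, and defines an output on them by MSO formulas. For an MSO sentence $\theta$, the statement ``some output satisfies $\theta$'' translates effectively into an MSO sentence about the input. We use two published results. In both, graphs are given by their incidence structures, so sets of edges may be quantified over.

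\begin{fact}[{\cite[Theorem 2.4]{BP}}]\label{fact:BP}
For every $k$ there are a number $f(k)$ and an MSO transduction with the following property. On each finite graph of treewidth at most $k$ it has an output, and every output is a tree decomposition of that graph, on a rooted forest, of width at most $f(k)$.
\end{fact}

\begin{fact}[\cite{See}]\label{fact:Seese}
A class of finite graphs with a decidable MSO theory has bounded treewidth.
\end{fact}

\begin{lemma}\label{lem:decomposition}
For all $m$ and $k$ there are $k'$ and an MSO transduction such that, whenever $\bar g$ has width at most $k$, some output on $(\N,<,\bar g)$ is this structure together with a decomposition of size $k'$.
\end{lemma}

\begin{proof}
The graph $\GG=\GG_{\bar g}$ is locally finite, since policies take each value finitely often. For a set $K$ of instants, let $\partial K$ consist of the members of $K$ with a neighbour outside $K$.

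\emph{Claim: every interval $[0,x_0]$ is included in a finite set $K$ with $|\partial K|\le k+1$.}

Choose $x_0<x_1<\dots<x_{k+2}$ such that all neighbours of $[0,x_b]$ lie in $[0,x_{b+1}]$. Put $I_b=(x_{b-1},x_b]$, and consider the subgraph on $[0,x_{k+2}]$. Each $I_b$ is connected, and each path from $[0,x_0]$ to $I_{k+2}$ meets every $I_b$.

Suppose there were $k+2$ disjoint such paths $R_a$. The sets $R_a\cup I_b$ are connected and intersect pairwise. By the Helly property of subtrees, every tree decomposition has a bag that meets them all. But any $k+1$ vertices miss some $R_a$ and some $I_b$. This contradicts the bound on the width.

By Menger's theorem, a set $S$ of at most $k+1$ vertices meets all these paths. Let $K$ consist of $S$ and all vertices reachable from $[0,x_0]\setminus S$ in $\GG-S$. A path that leaves $[0,x_{k+1}]$ first enters $I_{k+2}$, so $K$ is finite. Also $\partial K\subseteq S$. This proves the claim.

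Let $K_0=\emptyset$. By the claim, there are instants $y_0<y_1<\cdots$ and finite sets $K_{n+1}\supseteq[0,y_n]$ with $|\partial K_{n+1}|\le k+1$, such that $K_{n+1}$ and its neighbours lie in $[0,y_{n+1}]$. The transduction guesses $\{y_n\mid n\in\N\}$ and $Q=\bigcup_n(K_{n+1}\setminus[0,y_n])$. Then
\[
K_{n+1}=[0,y_n]\cup\bigl(Q\cap(y_n,y_{n+1}]\bigr),
\]
so the sets $J_n=K_{n+1}\setminus K_n$ are uniformly definable from $y_n$. They partition $\N$, and $\partial K_{n+1}\subseteq J_n$.

Apply Fact \ref{fact:BP} to all the induced graphs on the sets $J_n$ at once. This is possible because their guesses concern disjoint sets, and edges can be represented by copies of instants. Let $U_n=\{0\}\cup\partial K_n\cup\partial K_{n+1}$, and add $U_n$ to every bag of the $n$-th forest. Attach the roots of that forest to a new node $u_n$ with bag $U_n$, and attach $u_{n+1}$ to $u_n$.

Every edge lies within some $J_n$ or joins $J_n$ to $\partial K_n$, so it is covered. A nonzero member of $\partial K_{n+1}$ occurs exactly at $u_n$, at $u_{n+1}$, and throughout their two forests. Any other nonzero member of $J_n$ keeps its original occurrences. Hence we have a decomposition of size $k'=f(k)+2k+4$.
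\end{proof}

\subsection{Certificates}

Fix a formula $\phi$, a tuple $\bar g$, and a decomposition of size $k$. All formulas mentioned below are subformulas of $\phi$. We use an extra symbol $e$ to mark expected timelines.

\begin{definition}[Types and runs]
A \textbf{type} is a set of subformulas, possibly together with $e$, that respects the Boolean connectives. A type $\tau$ is \emph{initial} if it contains every $\Y\psi$, and contains $\psi\Si\chi$ exactly when it contains $\chi$. A type $\tau'$ \emph{follows} $\tau$ if they agree on $e$ and:
\begin{itemize}
\item $\X\psi\in\tau\Leftrightarrow\psi\in\tau'$, and $\Y\psi\in\tau'\Leftrightarrow\psi\in\tau$;
\item $\psi\Un\chi\in\tau\Leftrightarrow\chi\in\tau$ or ($\psi\in\tau$ and $\psi\Un\chi\in\tau'$);
\item $\psi\Si\chi\in\tau'\Leftrightarrow\chi\in\tau'$ or ($\psi\in\tau'$ and $\psi\Si\chi\in\tau$).
\end{itemize}
A \textbf{run} is a sequence $r(0),r(1),\dots$ of types, each following the one before, with $r(0)$ initial. It is \textbf{fair} if, for each $\psi\Un\chi$, infinitely many $j$ satisfy $\chi\in r(j)$ or $\psi\Un\chi\notin r(j)$.
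\end{definition}

\begin{definition}[Certificates]
A \textbf{certificate} assigns to each node $t$ a finite set $P_t$ of \emph{points}. For each $b\in B_t$, it gives an equivalence relation $E^t_b$ on $P_t$ and a map $\tau^t_b$ from $P_t$ to types. For adjacent nodes $s,t$, it gives a relation $Z_{st}\subseteq P_s\times P_t$, with $Z_{ts}$ its converse. We drop superscripts when the node is clear. The following are required.
\begin{enumerate}[label=(C\arabic*)]
\item $E_0$ is the total relation, and $E_c\subseteq E_b$ whenever $b\le c$.
\item Each $\tau_0(x)$ is initial. If $j,j+1\in B_t$, then $\tau_{j+1}(x)$ follows $\tau_j(x)$. If $xE_jy$, then $\tau_j(x)$ and $\tau_j(y)$ contain the same atoms.
\item If $j,h(j)\in B_t$, then $\SN h\psi\in\tau_j(x)$ exactly when $\psi\in\tau_j(y)$ for all $y$ with $yE_{h(j)}x$. The same holds for $[h]\psi$, with $y$ restricted by $e\in\tau_j(y)$.
\item Let $xZ_{st}y$ and $b\in B_s\cap B_t$. Then $\tau^s_b(x)=\tau^t_b(y)$, and for every $x'E^s_bx$ there is $y'E^t_by$ with $x'Z_{st}y'$.
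\end{enumerate}
A \textbf{thread} is a family $\mathbf x=(x_t)_t$ with $x_t\in P_t$ and $x_sZ_{st}x_t$ for adjacent $s,t$. By (C2) and (C4), it determines a run by $r_{\mathbf x}(j)=\tau^t_j(x_t)$, for any $t$ with $j\in B_t$. It is \emph{fair} if this run is. We require further:
\begin{enumerate}[label=(C\arabic*),start=5]
\item Every point lies on a fair thread.
\item $\phi\in\tau^t_j(x)$ for some $t$, $j$ and $x$.
\end{enumerate}
\end{definition}

\subsection{From models to certificates}

\begin{lemma}\label{lem:to-certificate}
If $\phi$ is satisfiable under $\bar g$, there is a certificate with at most $N$ points at each node, where $N$ is computable from $\phi$ and $k$.
\end{lemma}

\begin{proof}
Take a model and a context satisfying $\phi$. For $\pi\in\AT$, let $r_\pi(j)$ consist of the subformulas true at $(\pi,j)$, together with $e$ if $\pi\in\ET$. This is a fair run.

Let $B_t=\{b_0<\dots<b_l\}$. Define, by downward recursion,
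\begin{align*}
D_{l+1}(\pi)&=(r_\pi(b_0),\dots,r_\pi(b_l)),\\
D_i(\pi)&=\{D_{i+1}(\pi')\mid\pi'\in\AT,\ \pi'\sim_{b_i}\pi\}.
\end{align*}
Put $\mathrm{pr}_t(\pi)=(D_0(\pi),\dots,D_{l+1}(\pi))$, and let $P_t$ be the set of these tuples. Its size has a bound computable from $\phi$ and $k$. The maps $\tau_b$ are read off the last component. Two tuples are $E_{b_i}$-related if they agree in components $0,\dots,i$. We claim that, for $b\in B_t$,
\begin{equation}\label{eq:class}
\text{the $E_b$-class of $\mathrm{pr}_t(\pi)$ is }\{\mathrm{pr}_t(\pi')\mid\pi'\in\AT,\ \pi'\sim_b\pi\}.
\end{equation}

If $\pi'\sim_{b_i}\pi$, then $D_0,\dots,D_i$ agree on $\pi$ and $\pi'$. Conversely, suppose they agree on $\pi$ and $\pi^*$. Then $D_{i+1}(\pi^*)\in D_i(\pi^*)=D_i(\pi)$. So some $\pi_1\sim_{b_i}\pi$ agrees with $\pi^*$ in $D_0,\dots,D_{i+1}$. Repeat this with $\pi_1$ and $i+1$, and so on. We obtain $\pi'\sim_{b_i}\pi$ with $\mathrm{pr}_t(\pi')=\mathrm{pr}_t(\pi^*)$. This proves \eqref{eq:class}.

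Let $Z_{st}=\{(\mathrm{pr}_s(\pi),\mathrm{pr}_t(\pi))\mid\pi\in\AT\}$. Conditions (C1)--(C4) follow from \eqref{eq:class} and the semantics. Each family $(\mathrm{pr}_t(\pi))_t$ is a fair thread, which gives (C5). Condition (C6) holds because the model satisfies $\phi$.
\end{proof}

\subsection{From certificates to models}

Fix a certificate. For an instant $a$ and a node $t$, let $a_t$ be the greatest member of $B_t$ that is at most $a$. For threads, define
\[
\mathbf x\approx_a\mathbf y\quad\Leftrightarrow\quad x_t\,E^t_{a_t}\,y_t\text{ for all }t.
\]
By (C1), these are equivalence relations, $\approx_0$ is total, and $\approx_{a+1}$ is included in $\approx_a$. The next lemma turns an alternative seen in one bag into a whole alternative timeline.

\begin{lemma}[Extension lemma]\label{lem:extension}
Let $\mathbf x$ be a thread, $a\in B_t$, and $yE^t_ax_t$. Then there is a fair thread $\mathbf y\approx_a\mathbf x$ with $y_t=y$.
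\end{lemma}

\begin{proof}
Let $s,s'$ be adjacent nodes, with $s'$ farther from $t$. We first show $a_{s'}\in B_s$.

Deleting the edge $ss'$ splits the tree in two. Let $L$ and $R$ be the unions of the bags on the sides of $s$ and $s'$, respectively. Then $a\in L$ and $L\cap R=B_s\cap B_{s'}$. Also, each pair $\{i,i+1\}$ is included in $L$ or in $R$.

Suppose $a_{s'}\notin B_s$. Then $a_{s'}\notin L$. Let $c$ be the least member of $L$ above $a_{s'}$; thus $c\le a$. As $c-1\notin L$, we have $c\in R$, and hence $c\in B_{s'}$. This contradicts the definition of $a_{s'}$. So $a_{s'}\in B_s$, and in particular $a_{s'}\le a_s$.

Now put $y_t=y$, and work outwards from $t$. Suppose $y_s$ is chosen with $y_sE_{a_s}x_s$. By (C1), $y_sE_{a_{s'}}x_s$. By (C4), there is $y_{s'}$ with $y_sZ_{ss'}y_{s'}$ and $y_{s'}E_{a_{s'}}x_{s'}$. This produces a thread $\mathbf y\approx_a\mathbf x$.

It remains to make it fair. Choose a finite subtree $T$ containing $t$ and all nodes whose bags meet $[1,a]$. Let $c$ be the greatest instant in a bag of $T$. An instant above $c$ occurs in only one component of the complement of $T$. Consecutive instants share a bag, so this is the same component $C$ for all instants above $c$.

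Exactly one edge joins $C$ to $T$; let $u$ be its end in $T$. By (C5), there is a fair thread $\mathbf z$ with $z_u=y_u$. Replace $\mathbf y$ by $\mathbf z$ on $C$. The result is a thread, and it is fair because its run agrees with $r_{\mathbf z}$ above $c$. For $s\in C$ we have $a_s=0$, and $E^s_0$ is total. So the result is still $\approx_a$-related to $\mathbf x$.
\end{proof}

\begin{lemma}\label{lem:to-model}
If there is a certificate, then $\phi$ is satisfiable under $\bar g$.
\end{lemma}

\begin{proof}
Take as moments the pairs $(a,[\mathbf x]_a)$, where $\mathbf x$ is a fair thread and $[\mathbf x]_a$ is its $\approx_a$-class among the fair threads. The parent of $(a+1,[\mathbf x]_{a+1})$ is $(a,[\mathbf x]_a)$. An atom holds at $(a,[\mathbf x]_a)$ if it belongs to $r_{\mathbf x}(a)$. This is well defined by (C2), so we have a model.

Each fair thread gives a timeline $\pi_{\mathbf x}$, and $\pi_{\mathbf x}\sim_a\pi_{\mathbf y}$ exactly when $\mathbf x\approx_a\mathbf y$. Let $\AT$ consist of these timelines, and $\ET$ of those that come from some fair thread whose run carries $e$. We show by induction on $\psi$ that, for all fair $\mathbf x$ and all $j$,
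\[
\pi_{\mathbf x},j\Vdash\psi\quad\Leftrightarrow\quad\psi\in r_{\mathbf x}(j).
\]
The atomic, Boolean and tense cases are the usual ones for fair runs.

Consider $\SN h\psi$. Let $a=h(j)$, and choose $t$ with $j,a\in B_t$. Suppose $\SN h\psi\in r_{\mathbf x}(j)$. If $\mathbf y\approx_a\mathbf x$, then $y_tE_ax_t$, so $\psi\in r_{\mathbf y}(j)$ by (C3). Suppose instead that $\SN h\psi\notin r_{\mathbf x}(j)$. By (C3), there is $yE_ax_t$ with $\psi\notin\tau_j(y)$. Lemma \ref{lem:extension} gives a fair thread $\mathbf y\approx_a\mathbf x$ with $\psi\notin r_{\mathbf y}(j)$. In both cases, the inductive hypothesis gives the result.

The case of $[h]\psi$ is the same, with $\mathbf y$ and $y$ required to carry $e$. Finally, $\phi$ is satisfied by (C5) and (C6).
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}

(1) Take $k'$ and the transduction from Lemma \ref{lem:decomposition}, and take $N$ for $\phi$ and $k'$ from Lemma \ref{lem:to-certificate}. Being a decomposition of size $k'$ is an MSO property of the output. In particular, finiteness of a set of nodes can be expressed with $<$, since nodes are copies of instants.

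Name the points at a node by numbers at most $N$, and the members of its bag by their ranks. Then the data at a node, together with the relation to its parent, form a letter of a finite alphabet. Conditions (C1)--(C4) and (C6) are MSO conditions on this labelling. A thread is a labelling of the nodes by numbers at most $N$, and fairness can be expressed with $<$. So (C5) is also an MSO condition.

Let $\phi^*$ say that some output is a decomposition of size $k'$ carrying a certificate with at most $N$ points at each node. Lemmas \ref{lem:decomposition}, \ref{lem:to-certificate} and \ref{lem:to-model} show that it is as required.

(2) Consider the subgraphs of $\GG_{\bar g}$ induced on the intervals $[0,x]$, for $\bar g\in\CC$. A set of edges can be represented by $m+1$ sets of instants. So the MSO theory of this class of finite graphs reduces to $\Th(\CC)$. By Fact \ref{fact:Seese}, the members of $\CC$ have bounded width. By (1), $\phi\in\Log(\CC)$ if and only if $\neg(\neg\phi)^*\in\Th(\CC)$. \qed

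\section{The dichotomy theorem}\label{app:dichotomy}

Throughout this appendix, policies are persistent. We introduce \emph{tests}, and show that formulas can perform them. We then show that tests express halting over a class that is not thin, and express every MSO sentence over a class that is thin.

\subsection{Tests}

We call the members of $g(\N)$ \emph{anchors}. The \emph{fibre} of an anchor $a$ is $g^{-1}(a)$, and its members are the \emph{children} of $a$. The fibres partition $\N$ into consecutive finite intervals. An instant $j$ ends its fibre exactly when $g(j)<g(j+1)$.

\begin{definition}[Tests]
A \textbf{test} consists of a finite alphabet $\Sigma$ and a B\"uchi automaton over $\Sigma^2\times\{0,1\}^2$. A policy $g$ \textbf{passes} it if, for some labelling $\lambda:\N\to\Sigma$, the automaton accepts the word whose $j$-th letter is
\[
(\lambda(j),\ \lambda(g(j)),\ \alpha_j,\ \beta_j).
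\]
Here $\alpha_j=1$ means that $j$ is an anchor, and $\beta_j=1$ means that $j$ ends its fibre.
\end{definition}

By B\"uchi's theorem, any MSO condition on this word can be made into a test. In particular, a test can compare the label of an anchor with a regular property of the labels on its fibre. Passing a test is clearly an MSO property of $(\N,<,g)$.

\begin{lemma}\label{lem:test-formula}
From a test one can compute a formula $\phi\in\Phi_1$ and a finite serial graph $K$ with a valuation such that, for every persistent policy $g$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $g$ passes the test;
\item $\phi$ holds at instant $0$ of a timeline in an unravelling of $K$, with all timelines accepted;
\item $\phi$ is satisfiable under $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the state of the automaton to the labels. The test is then given by sets $I,\mathit{Acc}\subseteq\Sigma$ and a relation $\Delta$. It requires that $\lambda(0)\in I$, that $\lambda(j)\in\mathit{Acc}$ infinitely often, and that
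\[
(\lambda(j),\lambda(j+1),\lambda(g(j)),\alpha_j,\beta_j)\in\Delta\quad\text{for all }j.
\]

Use atoms $s$, $s'$, and $p_\sigma$ for $\sigma\in\Sigma$. Put $\mathit{probe}:=\X(s\land\neg s')\land\X\X s'$. Let $\mathit{frame}$ say that exactly one $p_\sigma$ holds, and that
\begin{gather*}
s\to\X s,\qquad s'\to\X s',\qquad s'\to s,\\
\neg s\to\SP\HH\G\neg s,\qquad\neg s'\to\SP\HH\G\neg s',\qquad\neg s\to\SP\HH\mathit{probe}.
\end{gather*}
Assume that $\SN\HH\G\,\mathit{frame}$ holds at instant $0$. Then $\mathit{frame}$ holds at every pair $(\pi,i)$. We make four observations.

\emph{1. $\SN gs$ holds at $(\pi,j)$ exactly when $s$ holds at $\pi[g(j)]$; likewise for $s'$.}

If $s$ holds at that moment, it holds from then on along every accepted timeline through it. Otherwise, some accepted timeline through it never satisfies $s$.

\emph{2. If $s$ fails at $\pi[a]$, then the formula}
\[
\mathit{anc}:=\Y\SP\HH\bigl(\mathit{probe}\land\F(\SN gs\land\neg\SN gs')\bigr)
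\]
\emph{holds at $(\pi,a)$ exactly when $a$ is an anchor.}

For $a=0$, both are true. Let $a>0$. Some accepted timeline through $\pi[a-1]$ satisfies $\mathit{probe}$ at $a-1$. On any such timeline, $s$ holds exactly from $a$ on, and $s'$ exactly from $a+1$ on. By Observation 1, $\SN gs\land\neg\SN gs'$ holds there at $j$ exactly when $g(j)=a$.

Now suppose that $s$ never holds on $\pi$.

\emph{3. The formula $\mathit{last}:=\SP g\X\SN gs$ holds at $(\pi,j)$ exactly when $g(j)<g(j+1)$.}

It says that some accepted $\pi'$ through $\pi[g(j)]$ has $s$ at $\pi'[g(j+1)]$. This is impossible if $g(j)=g(j+1)$. Otherwise, a timeline through $\pi[g(j)]$ that satisfies $\mathit{probe}$ at $g(j)$ is such a $\pi'$.

\emph{4. If $j$ ends its fibre, then the formula}
\[
\mathit{read}_\sigma:=\SP g\X\Bigl(\SN gs\land\bigl(s\Si(\neg s\land(\neg\mathit{anc}\Si(\mathit{anc}\land p_\sigma)))\bigr)\Bigr)
\]
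\emph{holds at $(\pi,j)$ exactly when $p_\sigma$ holds at $\pi[g(j)]$.}

Take any $\pi'$ as in Observation 3; there is at least one. The last instant $b$ at which $s$ fails on $\pi'$ lies in $[g(j),g(j+1))$. By persistence, the last anchor at or before $b$ is $g(j)$. By Observation 2, $\mathit{anc}$ is correct on $\pi'$ up to $b$. So the two Since operators test $p_\sigma$ at $\pi'[g(j)]=\pi[g(j)]$.

Consequently, at every $(\pi,j)$, the formula $\mathit{back}_\sigma:=\neg\mathit{last}\Un(\mathit{last}\land\mathit{read}_\sigma)$ says that $p_\sigma$ holds at $\pi[g(j)]$. Write $\psi^1$ for $\psi$ and $\psi^0$ for $\neg\psi$. Let $\phi$ be
\begin{multline*}
\Y\bot\land\SN\HH\G\,\mathit{frame}\land\G\neg s\land\bigvee_{\sigma\in I}p_\sigma\land\G\F\bigvee_{\sigma\in\mathit{Acc}}p_\sigma\\
\land\G\bigvee_{(\sigma,\sigma',\sigma'',\alpha,\beta)\in\Delta}\bigl(p_\sigma\land\X p_{\sigma'}\land\mathit{back}_{\sigma''}\land\mathit{anc}^\alpha\land\mathit{last}^\beta\bigr).
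\end{multline*}
The observations show that (iii) implies (i). Clearly (ii) implies (iii).

Let $K$ have vertices $\Sigma\times\{0,1,2\}$, with an edge from $(\sigma,c)$ to $(\sigma',c')$ whenever $c\le c'$. At $(\sigma,c)$, the true atoms are $p_\sigma$, together with $s$ if $c\ge1$ and $s'$ if $c=2$. Then $\mathit{frame}$ holds everywhere in each unravelling. If $\lambda$ witnesses (i), the timeline $((\lambda(j),0))_j$ witnesses (ii).
\end{proof}

\subsection{Classes that are not thin}

\begin{lemma}\label{lem:spiral}
If $g$ is not $n$-thin, there are instants $y_0<y_1<\dots<y_{n^2+n-1}$ with $g(y_{t+n})=y_t$ for all $t<n^2$.
\end{lemma}

\begin{proof}
Some interval $[g(i),i]$ contains instants $a_0<\dots<a_n$ of the form $a_l=g^n(j_l)$. For $0\le r\le n$, put $x_{r,l}=g^{n-r}(j_l)$. As $g^r(x_{r,l})=a_l$ and $g$ is nondecreasing, $x_{r,l}$ increases strictly with $l$. For $r<n$ we have $g(x_{r+1,l})=x_{r,l}$, and
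\[
g^{r+1}(x_{r,n})=g(a_n)\le g(i)\le a_0<a_1=g^{r+1}(x_{r+1,1}).
\]
Hence $x_{r,n}<x_{r+1,1}$. List the instants $x_{r,l}$ with $l\ge1$ in lexicographic order of $(r,l)$.
\end{proof}

We use the standard local description of computations. From a deterministic Turing machine with a one-way tape, one computes an alphabet $\Gamma$ and a function $\mathit{next}:\Gamma^3\to\Gamma$. This function gives the next content of a cell from the contents of that cell and its two neighbours. Among the letters are a blank $\square$, a letter $\mathsf{st}$ for the initial head on a blank, some halting letters, and a wall $\#$. Walls never change, and a head that runs into a wall disappears. For $w\ge3$, define the \textbf{$w$-trace} $\gamma_0\gamma_1\cdots$ by
\[
\gamma_0\cdots\gamma_{w-1}=\#\,\mathsf{st}\,\square^{w-2},\qquad
\gamma_{t+w}=\mathit{next}(\gamma_{t-1},\gamma_t,\gamma_{t+1}),
\]
where $\gamma_{-1}=\square$. If some trace contains a halting letter, the machine halts on the empty input. If the machine halts, then for all large $w$ a halting letter occurs among the first $w^2$ letters of the $w$-trace.

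\begin{lemma}\label{lem:halting}
From a Turing machine one can compute a test with the following property. For every class $\CC$ that is not thin, the machine halts if and only if some member of $\CC$ passes the test.
\end{lemma}

\begin{proof}
The labelling marks finitely many instants $y_0<\dots<y_N$. It calls a prefix of them \emph{initial} and a nonempty suffix \emph{final}. It gives each $y_t$ a \emph{letter} $\gamma_t$, and for $t<N$ a \emph{prediction}. The test requires the following.
\begin{itemize}
\item The initial letters spell $\#\,\mathsf{st}\,\square^{w-2}$ for some $w\ge3$, and some letter is halting.
\item The prediction at $y_t$ is $\mathit{next}(\gamma_{t-1},\gamma_t,\gamma_{t+1})$.
\item If $j$ is marked and not initial, then $g(j)$ is marked and not final, and the letter at $j$ is the prediction at $g(j)$.
\item Every marked instant that is not final is an anchor, and its fibre contains exactly one marked instant that is not initial.
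\end{itemize}
These are MSO conditions on the word read by a test.

If they hold, $g$ is an increasing bijection from the non-initial marked instants onto the non-final ones. So $g(y_{t+w})=y_t$, and the letters form a prefix of the $w$-trace. Hence the machine halts.

Conversely, suppose it halts. Take a large $n$ and some $g\in\CC$ that is not $n$-thin. Mark the instants from Lemma \ref{lem:spiral}, with the first $n$ initial and the last $n$ final. Labelling them by the $n$-trace meets all the requirements.
\end{proof}

\subsection{Thin policies}

Let $g$ be $n$-thin, and put $A=g^n(\N)$. Note that $g(A)\subseteq A$, and that $A$ contains all fixed points of $g$. We rearrange the instants so that only boundedly many of them matter across any cut.

The \emph{depth} $d(j)$ is the least $d$ with $g^{d+1}(j)\in A$; thus $d(j)<n$. Instants of depth $0$ are called \emph{top}. They include the members of $A$. Put $\rho(j)=g^{d(j)}(j)$, which is top. The \emph{block} of a top instant $v$ is $\rho^{-1}(v)$.

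If $v\in A$, its block is $\{v\}$. Otherwise, its block is a finite tree with root $v$ and parent function $g$, disjoint from $A$. The layers of this tree are the intervals $(g^d)^{-1}(v)$ for $d<n$.

\begin{definition}[The order $\prec$ and the code]\label{def:code}
The order $\prec$ lists the blocks in increasing order of their top instants. It lists each block in preorder, with children ordered by $<$. It has order type $\omega$. Let $\delta(j)=|A\cap(g(j),j]|$, which is at most $n$. Let $\ell(j)$ record $d(j)$, $\delta(j)$, and whether $j\in A$. The \textbf{code} of $g$, with respect to $n$, is the sequence of the letters $\ell(j)$ in the order $\prec$.
\end{definition}

We always have $g(j)\preceq j$. The orders $\prec$ and $<$ agree on the top instants. They also agree on each layer of a block, by persistence and induction on the depth. Hence they agree on $A$ and on each fibre.

\begin{lemma}\label{lem:width}
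An $n$-thin policy has width at most $2n^2+4n$.
\end{lemma}

\begin{proof}
Let $P=\{j\mid j\preceq v\}$. It suffices to show $|\partial P|\le2n^2+4n$ for all $v$, since the sets $\{v\}\cup\partial\{j\mid j\prec v\}$, in the order $\prec$, form a path decomposition of $\GG_g$.

Put $r=\rho(v)$ and $U=[g(r),r)\setminus A$. We claim
\[
\{j\mid\rho(j)<r\}=[0,r)\cup\bigcup_{d=1}^{n-1}(g^d)^{-1}(U).
\]
Suppose $\rho(j)<r\le j$, and let $d$ be least with $g^d(j)<r$. Then $1\le d\le d(j)$, so $g^d(j)\notin A$. Also $g^d(j)\ge g(r)$, as $g^{d-1}(j)\ge r$. Thus $g^d(j)\in U$. Conversely, if $g^d(j)\in U$, then $d\le d(j)$, so $\rho(j)\le g^d(j)<r$. Finally, $j<r$ implies $\rho(j)<r$. This proves the claim.

By thinness, $U$ is a union of at most $n+1$ intervals. Preimages of intervals under $g$ are intervals. So the displayed set is a union of at most $n^2$ intervals. The rest of $P$ lies in the block of $r$, and meets each layer in an initial segment. Thus $P$ is a union of at most $n^2+n$ intervals. At most $2n^2+2n$ of its members have a predecessor or successor outside $P$.

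As $g(P)\subseteq P$, any other $u\in\partial P$ has a child $j\notin P$. If $u\in A$, then $u$ and $j$ are top, and $u\le r<j$. Hence $u\in A\cap[g(r),r]$, which leaves at most $n$ possibilities. If $u\notin A$, then $u$ and $j$ lie in the same block, and $u\preceq v\prec j$. Hence $u$ is $v$ or an ancestor of $v$ in that block, which again leaves at most $n$ possibilities.
\end{proof}

\begin{lemma}\label{lem:code}
For fixed $n$, MSO sentences can be translated effectively in both directions between $(\N,<,g)$ and the code of $g$, uniformly for $n$-thin $g$.
\end{lemma}

\begin{proof}
The order $\prec$ and the letters $\ell(j)$ are first-order definable in $(\N,<,g)$, as all depths are below $n$.

Conversely, we define $g$ and $<$ in the code. If $d(j)>0$, then $g(j)$ is the last position before $j$ of depth $d(j)-1$. If $d(j)=0$, then $g(j)$ is the member $a\preceq j$ of $A$ such that exactly $\delta(j)$ members $b$ of $A$ satisfy $a\prec b\preceq j$.

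For $x\ne y$, let $c\le n$ be greatest with $g^c(x)\ne g^c(y)$. These two instants both lie in $A$, or they lie in the same fibre. By persistence, $x<y$ if and only if $g^c(x)<g^c(y)$. This holds if and only if $g^c(x)\prec g^c(y)$.
\end{proof}

\begin{lemma}\label{lem:mso-test}
From $n$ and an MSO sentence $\theta$ one can compute a test that an $n$-thin policy $g$ passes exactly when $(\N,<,g)\models\theta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:code} and B\"uchi's theorem, we obtain an automaton $\mathcal A$ that accepts the code of $g$ exactly when $\theta$ holds. For a nonempty word $u$, let $\eta(u)$ record between which states $\mathcal A$ can move on $u$, and between which it can do so through an accepting state. This is a homomorphism into a finite semigroup. Acceptance of a product $u_0u_1\cdots$ is an MSO condition on the sequence $\eta(u_0),\eta(u_1),\dots$.

The test labels each instant $j$ with numbers $\mathit{ht}(j),d(j),c(j),\delta(j)\le n$ and a semigroup element $\mu(j)$. The following five conditions force these labels to have their intended values, and the intended values satisfy them.
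\begin{enumerate}
\item If $a$ is not an anchor, $\mathit{ht}(a)=0$. Otherwise, $\mathit{ht}(a)=\min(n,\,1+\max\{\mathit{ht}(j)\mid g(j)=a\})$.

By induction on $l\le n$, we get $\mathit{ht}(a)\ge l$ exactly when $a\in g^l(\N)$. So the labels identify $A$.

\item If $g(j)\in A$, then $d(j)=0$. Otherwise, $d(j)=d(g(j))+1$.

In the second case $g(j)<j$. So $d$ is the depth, by induction on $j$.

\item Modulo $n+1$, we have $c(j)\equiv|A\cap[0,j]|$ and $\delta(j)\equiv c(j)-c(g(j))$.

By thinness, $\delta$ is correct. Thus the label of $j$ determines $\ell(j)$.

\item If $a\in A$ or $a$ is not an anchor, then $\mu(a)=\eta(\ell(a))$.

\item Otherwise, $\mu(a)=\eta(\ell(a))\,\mu(j_1)\cdots\mu(j_r)$, where $j_1<\dots<j_r$ are the children of $a$.

By induction on $\mathit{ht}$, for $a\notin A$ this is the $\eta$-value of the letters of the subtree of $a$, in preorder.
\end{enumerate}
Conditions that compare an anchor with its children are checked on its fibre, where the test can see the label of the anchor.

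For every top $v$, the element $\mu(v)$ is now the $\eta$-value of the part of the code contributed by the block of $v$. The top instants have the same order under $<$ and $\prec$. So the test can finally require that their $\mu$-values form a sequence on which $\mathcal A$ accepts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}

(1) Suppose $\CC$ is thin. Lemma \ref{lem:width} and Theorem \ref{thm:transfer}(1) reduce $\Log(\CC)$ to $\Th(\CC)$. Given a sentence $\theta$, apply Lemma \ref{lem:mso-test} to $\neg\theta$, and then Lemma \ref{lem:test-formula}. This yields a formula $\phi$ such that $\theta\in\Th(\CC)$ if and only if $\neg\phi\in\Log(\CC)$.

(2) Suppose $\CC$ is not thin. By Lemma \ref{lem:halting}, a machine fails to halt exactly when no member of $\CC$ passes its test. The latter statement can be expressed as membership in $\Th(\CC)$, and by Lemma \ref{lem:test-formula} as membership in $\Log(\CC)$. So neither set is recursively enumerable.

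Now consider a single policy $g$. Assume (a). By (2), $g$ is thin, and by (1), $\Th(g)$ is recursively enumerable. As it is a complete theory, (d) follows. Theorem \ref{thm:transfer} shows that (d) implies (b), and (b) clearly implies (a). Part (2) and Lemma \ref{lem:code} show that (d) and (e) are equivalent, whichever $n$ witnessing thinness is used for the code.

Assume (d). A path in a finite graph can be represented by a finite partition of $\N$. MSO can express that an automaton accepts it, and that two paths agree up to $h(i)$. So the truth conditions translate directly into MSO over $(\N,<,g)$, which gives (c).

Assume (c). By Lemma \ref{lem:test-formula}, it is decidable which tests $g$ passes. By Lemma \ref{lem:halting}, $g$ is thin. By Lemma \ref{lem:mso-test}, (d) holds. \qed

\paragraph{Remarks}
With $0$ added to its bags, the path decomposition in Lemma \ref{lem:width} is a decomposition in our sense, and it is first-order definable. So Theorem \ref{thm:dichotomy} can be obtained without Facts \ref{fact:BP} and \ref{fact:Seese}.

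\section{Triggers}\label{app:trigger}

\begin{proof}[Proof of Theorem \ref{thm:trigger}]
We reduce halting to satisfiability, using the traces of Appendix \ref{app:dichotomy}. Side branches will carry each letter forward by exactly $w$ instants.

Use the letters of $\Gamma$ as atoms, together with $q$, $\mathit{even}$, $\mathit{run}$ and $\mathit{done}$. Put $\mathit{due}:=\mathit{done}\land\neg\Y\mathit{done}$. Call an accepted timeline $\pi$ a \emph{token born at $t$} if $\pi[t]$ is its last moment satisfying $q$. Our formula is $\Y\bot\land q$, conjoined with formulas imposing the following conditions. Those that concern all pairs $(\pi,i)$ are imposed by the prefix $\SN\TT\G$.
\begin{enumerate}[label=(\roman*)]
\item $p\to\SN\TT p$, for $p\in\Gamma\cup\{\mathit{even},\mathit{run}\}$. Exactly one letter $\gamma_i$ holds at instant $i$, and some letter is halting. The atom $\mathit{even}$ holds exactly at the even instants. The atom $\mathit{run}$ holds exactly from some even instant $w\ge4$ on, and $\gamma_0\cdots\gamma_{w-1}=\#\,\mathsf{st}\,\square^{w-2}$.
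\item $\neg q\to\X\neg q$, and $q\to\SP\HH\X\neg q$.
\item $\mathit{done}\to(\neg q\land\mathit{run}\land\X\mathit{done})$.
\item $(\neg q\land\neg\mathit{done})\to\SN q\neg\mathit{done}$.
\item $(\mathit{run}\land\neg\Y\mathit{run})\to\SP\TT\mathit{due}$, and $\mathit{due}\to\X\SP q\mathit{due}$.
\item If a token born at $t$ is due at $i$, then $i$ and $t$ have the same parity, and $\gamma_i=\mathit{next}(\gamma_{t-1},\gamma_t,\gamma_{t+1})$.
\end{enumerate}
Condition (vi) is expressible because $\neg q\Si(q\land\psi)$ evaluates $\psi$ at the birth of the token.

Suppose the machine halts. Choose an even $w\ge4$ whose trace contains a halting letter. Take one timeline on which $q$ always holds. For each $t$, attach one token born at $t$, with $\mathit{done}$ true exactly from $t+w$ on. Accept all these timelines, and assign the letters by the $w$-trace. All the conditions hold.

Conversely, take a model of the formula. By (ii) and (iii), a timeline that is ever due is a token. It is due only once, after its birth and not before $w$. Moreover:
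\begin{quote}
$(*)$ Let $\pi$ be a token born at $t$. If a token $\pi'$ through $\pi[t]$ is due at $i$, then $\pi$ is due at some instant at most $i$.
\end{quote}
Indeed, $i>t$, so $q$ fails at $\pi[i]$. If $\mathit{done}$ also failed there, (iv) would make it fail at $\pi'[i]$.

We show by induction that, for every $t$, some token born at $t$ is due at $t+w$.

By (v), some token is due at $w$. By (ii), some token is born at $0$. By $(*)$, the latter is due at $w$ as well.

Let $\pi$ be born at $t$ and due at $i=t+w$. By (v), a token $\pi'$ through $\pi[t]$ is due at $i+1$. It is not born at $t$, since $(*)$, with the roles exchanged, would make it due by $i$. So $q$ holds at $\pi'[t+1]$. By (ii), a token $\pi''$ through this moment is born at $t+1$. Applying $(*)$ to $\pi''$ and $\pi'$, we see that $\pi''$ is due at some $i''\le i+1$. Applying it to $\pi$ and $\pi''$, we get $i\le i''$. By the parity condition, $i''=i+1$. This completes the induction.

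By (i) and (vi), the sequence $\gamma_0\gamma_1\cdots$ is the $w$-trace and contains a halting letter. So the machine halts. Hence the negation of our formula is valid exactly when the machine does not halt.
\end{proof}

\end{document}
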